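\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,latexsym}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{definition}[theorem]{\bf Definition}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad\hfill$\Box$\vspace{2ex}}
\def\bN{\mathbb N}
\def\bR{\mathbb R}
\def\bE{\mathbb E}
\def\bW{{\bf W}}
\def\bw{{\bf w}}
\def\bb{{\bf b}}
\def\cN{{\cal N}}
\def\cB{{\cal B}}

\begin{document}
\title{\bf A Dichotomy for the Limits of\\ Deep Convolutional Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu and Zhang gave sufficient conditions for a ReLU convolutional neural network to converge as its depth tends to infinity. We ask which functions occur as limits when the filter masks are prescribed and only the biases are free. For masks of bounded length that tend to the identity and satisfy two nondegeneracy conditions, the answer is a dichotomy. Either all limits are Lipschitz with a common constant, or every nonnegative continuous function is exactly one fixed coordinate of a uniformly convergent network. In the second case, measurable functions are represented almost everywhere, as in Men'shov's theorem on trigonometric series. The first case occurs precisely when the masks have finite square variation. We show that this condition is also necessary and sufficient for the convergence of all infinite products of weight and activation matrices. For two-tap masks $(1,\pm c_n)$ with random signs and $c_n$ decreasing to zero, the dividing line is the convergence of $\sum c_n^2\log\log n$.
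\end{abstract}

\section{Introduction}

A deep neural network to which layers are appended indefinitely is a nonlinear analogue of a series of functions. For such an object one asks when it converges and what it can converge to. For trigonometric series the second question has a surprising answer. An absolutely convergent series has a continuous sum, whereas Men'shov \cite{Menshov} proved that every finite measurable function is almost everywhere the sum of some trigonometric series.

For convolutional neural networks (CNNs), the first question was taken up by Xu and Zhang \cite{XZ}, following their work \cite{XZ0} on networks of fixed width. They regard the layers as $\ell^p$-valued functions and reduce convergence to that of the infinite products $\prod J_n\bW_n$, where the $\bW_n$ are the Toeplitz matrices of the filter masks and the $J_n$ are arbitrary activation matrices. For masks $(1,a_1(n),\dots,a_s(n))$ they prove that the products converge if
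\begin{equation}\label{abs}
\sum_{n=1}^\infty\sum_{k=1}^s|a_k(n)|<+\infty,
\end{equation}
and that the network converges pointwise if, in addition, the biases are summable. Sufficient conditions were later obtained for residual networks \cite{HZ} and, under a contraction hypothesis, for uniform convergence with Lipschitz activation functions \cite{XZ2}.

We study the second question, in a form that separates the two kinds of parameters. {\em Given an infinite sequence of masks, which limit functions can be produced by choosing the biases?} The universality theorems known to us do not answer this. In Zhou's theorem for CNNs \cite{Zhou}, the masks and the output layer are chosen anew for each target and each accuracy. Williams et al.\ \cite{Williams} adjust only the biases, but they use wide random layers, and each network attains a single prescribed accuracy. Approximation by running one recurrent network with specially designed weights is studied in \cite{AHB}. In our problem the weights are given, each layer is used once, and the whole sequence of hidden layers has to converge.

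The answer depends on one property of the masks, which we call finite square variation. For two-tap masks $(1,a(n))$ it says that
$$
\sup\sum_i\Bigl|\sum_{n\in I_i}a(n)\Bigr|^2<+\infty,
$$
where the supremum is over finite families of disjoint intervals $I_i\subseteq\bN$. For longer masks it also involves mixed iterated sums. We prove that this property is necessary and sufficient for the convergence of all the products $\prod J_n\bW_n$, and also for a Lipschitz bound that is independent of the depth and of the biases. For masks of bounded length, this replaces (\ref{abs}) by an exact criterion. When the property fails, we show under three simple hypotheses that the limits have no regularity beyond what the mode of convergence forces. For example, with the masks $(1,(-1)^nn^{-\alpha})$, all limits are Lipschitz if $\alpha>1/2$. If $0<\alpha\le1/2$, then every nonnegative continuous function on $[0,1]^d$ is coordinate number $5d+10$ of the limit of a uniformly convergent network.

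Several of our tools come from elsewhere. Iterated sums and superadditive controls belong to the theory of rough paths \cite{Lyons}, and we use Young's point-removal argument \cite{Young}. Bayer, Friz and Tapia \cite{BFT} applied discrete versions of these tools to the stability of residual networks. Their estimates in the rough regime require $C^3$ vector fields, so they do not cover the ReLU, which acts as a reflection. Reflected differential equations in an orthant have unique solutions when the driving signal has finite $\rho$-variation for some $\rho<2$ \cite{FS}, and Gassiat \cite{Gassiat} showed that uniqueness can fail for every $\rho>2$. Our estimate for matrix products is at the endpoint $\rho=2$. The device of resetting one coordinate repeatedly, so that another accumulates second-order increments, appears in Gassiat's counterexample. We turn it into a controllable amplifier for arbitrary given masks. The use of neurons as registers is familiar from deep narrow networks \cite{Hanin,KL}.

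The paper proceeds as follows. Section 2 describes the networks and defines finite square variation. Section 3 characterizes the convergence of the infinite products. Section 4 shows how the biases control the network when the square variation is infinite. The dichotomy is proved in Section 5, and Section 6 decides it for alternating, random and lacunary masks.

\section{Convolutional Neural Networks and Their Masks}

In this section we fix the notation and introduce the condition on the masks.

Let $d,s\in\bN$, $m_n:=d+ns$ and $\sigma(t):=\max(t,0)$. The mask of the $n$-th layer is
$$
\bw^{(n)}=(1,a_1(n),\dots,a_s(n)),
$$
and we put $a_k:=0$ for $k>s$. A vector $\xi\in\bR^m$ is identified with a sequence by setting $\xi(j):=0$ for $j\le0$ and for $j>m$. Convolution with $\bw^{(n)}$ is the Toeplitz operator
$$
(\bW_n\xi)(j):=\xi(j)+\sum_{k=1}^sa_k(n)\xi(j-k),
$$
which maps $\bR^{m_{n-1}}$ into $\bR^{m_n}$. Given bias vectors $\bb_n\in\bR^{m_n}$, the CNN of \cite{XZ} is
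\begin{equation}\label{cnn}
\cN_0(x):=x,\qquad \cN_n(x):=\sigma(\bW_n\cN_{n-1}(x)+\bb_n),\qquad x\in[0,1]^d.
\end{equation}
We refer to the $j$-th coordinate as neuron $j$. Convergence of the network means convergence of the $\ell^p$-valued functions $\cN_n$.

The leading coefficient $1$ is a normalization. Suppose instead that $\bw^{(n)}_0>0$ and that $\pi_n:=\prod_{i\le n}\bw_0^{(i)}$ has a finite positive limit. Then $\cN_n/\pi_n$ is the network with masks $\bw^{(n)}/\bw_0^{(n)}$ and biases $\bb_n/\pi_n$, so our results carry over.

An {\em interval} is a set $I=(\alpha,\beta]=\{\alpha+1,\dots,\beta\}$ of layers, and $I<I'$ means that $I$ lies entirely before $I'$. We set
$$
S_k(I):=\sum_{n\in I}a_k(n),\qquad S_{kl}(I):=\sum_{n,n'\in I,\ n<n'}a_k(n)a_l(n').
$$
If $I'$ immediately follows $I$, then
\begin{equation}\label{chen}
S_{kl}(I\cup I')=S_{kl}(I)+S_{kl}(I')+S_k(I)S_l(I').
\end{equation}
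We also have
\begin{equation}\label{square}
S_k(I)^2=2S_{kk}(I)+\sum_{n\in I}a_k(n)^2.
\end{equation}

\begin{definition}{\bf (Finite square variation)}
The masks have finite square variation if
\begin{equation}\label{Q}
\sum_{i=1}^\infty|S_{kl}(I_i)|<+\infty\quad\mbox{for all }1\le k,l\le s\mbox{ and all intervals }I_1<I_2<\cdots.
\end{equation}
\end{definition}

Condition (\ref{abs}) implies (\ref{Q}), since $|S_{kl}(I)|\le\sum_I|a_k|\sum_I|a_l|$. To quantify (\ref{Q}), define for a set $E$ of consecutive integers and a real sequence $a$
$$
\omega(E):=\sup\sum_i\Bigl(\max_kS_k(I_i)^2+\max_{k,l}|S_{kl}(I_i)|\Bigr),\qquad
\|a\|_{V(E)}:=\sup\Bigl(\sum_i\Bigl|\sum_{n\in I_i}a(n)\Bigr|^2\Bigr)^{1/2}.
$$
Both suprema are over finite families of disjoint intervals $I_i\subseteq E$. For every interval $I$ and all disjoint subintervals $I_i$ of $I$,
\begin{equation}\label{control}
|S_k(I)|\le\omega(I)^{1/2},\qquad |S_{kl}(I)|\le\omega(I),\qquad\sum_i\omega(I_i)\le\omega(I).
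\end{equation}
We write $\varepsilon_N:=\omega((N,\infty))^{1/2}$.

\begin{lemma}\label{tail}
Condition (\ref{Q}) holds if and only if $\varepsilon_N\to0$. When $s=1$, it holds if and only if $\|a_1\|_{V(\bN)}<+\infty$.
\end{lemma}
\begin{proof}
If some $\varepsilon_N$ is finite, then (\ref{Q}) holds because only finitely many $I_i$ meet $(0,N]$.

Conversely, assume (\ref{Q}). Let $v_N$ be the supremum of $\sum_i\max_{k,l}|S_{kl}(I_i)|$ over finite families of disjoint intervals in $(N,\infty)$. It is nonincreasing in $N$. If it stayed above some $\delta>0$, we could place infinitely many finite families one after another, each contributing more than $\delta$, contrary to (\ref{Q}). Thus $v_N\to0$.

Fix $N$ with $v_N\le1$. By (\ref{chen}), $|S_k(I)S_k(I')|\le2$ for adjacent intervals $I,I'\subseteq(N,\infty)$. If $\sum_na_k(n)^2$ diverged, we could choose $I$ and $I'$ so that the sum of $a_k^2$ over each exceeds $4$. Then (\ref{square}) would give $S_k(I)^2>2$ and $S_k(I')^2>2$, a contradiction. Hence every $a_k$ is square summable, and (\ref{square}) yields
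$$
\varepsilon_N^2\le3v_N+\sum_{k=1}^s\sum_{n>N}a_k(n)^2\to0.
$$

Let $s=1$. If $\varepsilon_N$ is finite, then $\|a_1\|_{V(\bN)}\le\sum_{n\le N}|a_1(n)|+\varepsilon_N<+\infty$. In the other direction, (\ref{square}) gives $\sum_i|S_{11}(I_i)|\le\|a_1\|_{V(\bN)}^2$.
\end{proof}

\section{Infinite Products of Toeplitz and Activation Matrices}

An {\em activation matrix} is a diagonal matrix with entries in $\{0,1\}$. By \cite[Theorem 3.5]{XZ}, for each $x\in[0,1]^d$ there are activation matrices $J_1,J_2,\dots$ such that
\begin{equation}\label{expression}
\cN_n(x)=\Bigl(\prod_{i=1}^nJ_i\bW_i\Bigr)x+\sum_{m=1}^n\Bigl(\prod_{i=m+1}^nJ_i\bW_i\Bigr)J_m\bb_m,\qquad n\in\bN,
\end{equation}
where factors with larger indices stand to the left. We allow $J_n$ to be an infinite matrix, since its entries beyond the first $m_n$ have no effect. Neuron $j$ is {\em on} at layer $n$ if $(J_n)_{jj}=1$, and {\em off} otherwise.

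The following lemma is the main estimate of the section. The idea is to cut the sequence of layers at the times when a given neuron is off. Each piece after the first then contributes terms of second order or higher, and these can be summed by (\ref{control}) regardless of the number of pieces.

\begin{lemma}\label{key}
Assume (\ref{Q}), and let $N$ satisfy $90s\varepsilon_N\le1$. Let $\xi_N$ be finitely supported, and let $\xi_n:=J_n\bW_n\xi_{n-1}$ for $n>N$, with arbitrary activation matrices $J_n$. Then $\xi_n$ converges in $\ell^1$, and
$$
\|\xi_n\|_p\le2\|\xi_N\|_p,\qquad n\ge N,\quad1\le p\le+\infty.
$$
\end{lemma}
\begin{proof}
For an interval $I=(\alpha,\beta]$ with $\alpha\ge N$ and a word $v=k_1\cdots k_{|v|}$ in the letters $1,\dots,s$, put
$$
Z^j_v(I):=\sum_{\alpha<n_1<\cdots<n_{|v|}\le\beta}\xi_{n_1-1}(j)\,a_{k_1}(n_1)\cdots a_{k_{|v|}}(n_{|v|}).
$$
If $N\le t\le n$ and neuron $j$ is on throughout $(t,n]$, then
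\begin{equation}\label{free}
\xi_n(j)=\xi_t(j)+\sum_{h=1}^sZ_h^{j-h}((t,n]).
\end{equation}
Define $\mu(j):=0$ for $j\le0$ and, recursively for $j\ge1$,
\begin{equation}\label{mu}
\gamma(j):=45\sum_{h=1}^s\mu(j-h),\qquad\mu(j):=|\xi_N(j)|+\varepsilon_N\gamma(j).
\end{equation}
We prove by induction on $j$ that for all $n\ge N$ and all intervals $I\subseteq(N,\infty)$,
\begin{equation}\label{claim}
|\xi_n(j)|\le\mu(j),\qquad|Z_v^j(I)|\le45\mu(j)\,\omega(I)^{|v|/2}\quad\mbox{for }1\le|v|\le3.
\end{equation}
This is trivial for $j\le0$. Assume it for all indices less than $j$. The first inequality follows from (\ref{free}), with $t$ the last layer in $(N,n]$ at which neuron $j$ is off, or with $t=N$ if there is no such layer.

For the second inequality, let $t_1<\cdots<t_{m-1}$ be the layers strictly between $\alpha$ and $\beta$ at which neuron $j$ is off. Put $t_0:=\alpha$, $t_m:=\beta$ and $I_i:=(t_{i-1},t_i]$. Substituting (\ref{free}) for $\xi_{n_1-1}(j)$ gives
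$$
Z_v^j(I_i)=\xi_{t_{i-1}}(j)S_v(I_i)+\sum_{h=1}^sZ_{hv}^{j-h}(I_i),\qquad|v|=1,2.
$$
The first term on the right vanishes for $i\ge2$. Since $(|v|+1)/2\ge1$, the induction hypothesis and (\ref{control}) imply
\begin{equation}\label{pieces}
\sum_i|Z_v^j(I_i)|\le\mu(j)\,\omega(I)^{|v|/2}+\gamma(j)\,\omega(I)^{(|v|+1)/2}\le2\mu(j)\,\omega(I)^{|v|/2},\qquad|v|=1,2.
\end{equation}
We have $Z_k^j(I)=\sum_iZ_k^j(I_i)$ and
$$
Z_{kl}^j(I)=\sum_iZ_{kl}^j(I_i)+\sum_iZ_k^j(I_i)S_l((t_i,\beta]).
$$
Thus (\ref{pieces}) yields
\begin{equation}\label{low}
|Z_k^j(I)|\le2\mu(j)\,\omega(I)^{1/2},\qquad|Z_{kl}^j(I)|\le4\mu(j)\,\omega(I).
\end{equation}

For a word $v=hkl$ of length three we use Young's argument. If $I''$ immediately follows $I'$, then by (\ref{low}),
$$
|Z_v^j(I'\cup I'')-Z_v^j(I')-Z_v^j(I'')|=|Z_{hk}^j(I')S_l(I'')+Z_h^j(I')S_{kl}(I'')|\le6\mu(j)\,\omega(I'\cup I'')^{3/2}.
$$
By (\ref{control}), every partition of $I$ into $\nu+1\ge2$ intervals has two adjacent members with $\omega(I'\cup I'')\le2\omega(I)/\nu$. Start from the partition into single layers, on each of which $Z_v^j$ vanishes, and merge such pairs one at a time. We obtain
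$$
|Z_v^j(I)|\le6\mu(j)\sum_{\nu=1}^\infty\Bigl(\frac{2\omega(I)}{\nu}\Bigr)^{3/2}\le45\mu(j)\,\omega(I)^{3/2}.
$$
This proves (\ref{claim}).

Equation (\ref{mu}) reads $\mu=|\xi_N|+T\mu$, where $T$ is a strictly lower triangular convolution operator of norm at most $45s\varepsilon_N\le1/2$ on every $\ell^p$. Hence $\mu=\sum_{i\ge0}T^i|\xi_N|$ and $\|\mu\|_p\le2\|\xi_N\|_p$, which gives the stated bound.

Finally, (\ref{free}) and (\ref{claim}) show that $|\xi_n(j)-\xi_t(j)|\le\gamma(j)\varepsilon_t$ whenever neuron $j$ is on throughout $(t,n]$, and $\varepsilon_t\to0$ by Lemma \ref{tail}. If neuron $j$ is off only finitely often, then $\xi_n(j)$ is therefore a Cauchy sequence. Otherwise, taking for $t$ the last layer up to $n$ at which it is off shows that $\xi_n(j)\to0$. Since $|\xi_n|\le\mu\in\ell^1$, the sequence converges in $\ell^1$.
\end{proof}

We can now characterize the convergence of the infinite products. As in \cite{XZ}, $\cB(\bR^d,\ell^p)$ denotes the space of linear operators from $\bR^d$ to $\ell^p$.

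\begin{theorem}\label{products}
Let $1\le p\le+\infty$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] The masks have finite square variation.
\item[(ii)] For all activation matrices $J_n$, the product $\prod_{n=1}^\infty J_n\bW_n$ converges in $\cB(\bR^d,\ell^p)$.
\item[(iii)] For all activation matrices $J_n$, the partial products form a bounded sequence in $\cB(\bR^d,\ell^p)$.
\item[(iv)] There is a constant $C$ such that $\|\cN_n(x)-\cN_n(y)\|_p\le C\|x-y\|_p$ for all $x,y\in[0,1]^d$, all $n$ and all bias vectors.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (i) and choose $N$ with $90s\varepsilon_N\le1$. Lemma \ref{key} applies from any starting layer $m\ge N$. It shows that each of the $d$ columns of the product converges, which is (ii). Since $\|\bW_i\|_p\le\|\bw^{(i)}\|_1$, it also gives
\begin{equation}\label{bound}
\Bigl\|\Bigl(\prod_{i=m+1}^nJ_i\bW_i\Bigr)\xi\Bigr\|_p\le C\|\xi\|_p,\qquad C:=2\prod_{i=1}^N\|\bw^{(i)}\|_1,
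\end{equation}
for all $0\le m\le n$ and all finitely supported $\xi$. The function $\cN_n$ is continuous and piecewise affine on the cube, and its linear parts are products $\prod_{i=1}^nJ_i\bW_i$. Hence (\ref{bound}) implies (iv).

Clearly (ii) implies (iii). Statement (iv) also implies (iii). Indeed, given the $J_n$, we may successively choose large positive and large negative biases so that (\ref{expression}) holds with these $J_n$ on the whole cube.

It remains to show that (iii) implies (i). If (\ref{Q}) fails, then by passing to a subsequence we find $k,l$ and intervals $I_i=(\alpha_i,\beta_i]$, $I_1<I_2<\cdots$, such that the numbers $S_{kl}(I_i)$ have one sign and a divergent sum. Let $\xi_0$ be the first unit vector and $\xi_n:=J_n\bW_n\xi_{n-1}$. Keep neurons $1$ and $1+k+l$ always on. Let neuron $1+k$ be on exactly when $\alpha_i<n<\beta_i$ for some $i$, and keep all other neurons off. Then $\xi_n(1)=1$, and $\xi_{n-1}(1+k)$ equals $S_k((\alpha_i,n-1])$ if $n\in I_i$ and vanishes if $n$ lies in no $I_i$. Therefore
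\begin{equation}\label{ratchet}
\xi_n(1+k+l)=S_{k+l}((0,n])+\sum_iS_{kl}(I_i\cap(0,n]).
\end{equation}
If neuron $1+k$ is instead always off, only the first term remains. The difference between the two outcomes is unbounded, so one of the two choices violates (iii).
\end{proof}

In particular, for masks of bounded length, the convergence theorem \cite[Theorem 6.1]{XZ} holds with (\ref{Q}) in place of (\ref{abs}).

\begin{corollary}\label{summable}
If the masks have finite square variation and $\sum_n\|\bb_n\|_p<+\infty$, then $\cN_n$ converges in $\ell^p$, uniformly on $[0,1]^d$, to a Lipschitz function.
\end{corollary}
\begin{proof}
Fix $x$. Every term in (\ref{expression}) converges as $n\to\infty$ by Lemma \ref{key}, and the $m$-th summand has norm at most $C\|\bb_m\|_p$ by (\ref{bound}). Hence $\cN_n(x)$ converges. The common Lipschitz bound makes the convergence uniform and passes to the limit.
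\end{proof}

\section{Control of Convolutional Neural Networks by Biases}

We turn to masks of infinite square variation, and show that the biases can steer the network along a prescribed path of functions. We use the following hypotheses.

\begin{definition}{\bf (Admissible masks)}\label{admissible}
Let $K$ be the set of those $k$ for which $a_k(n)\ne0$ for infinitely many $n$. The masks are admissible if
\begin{enumerate}
\item[(A1)] $a_k(n)\to0$ as $n\to\infty$, for every $k$;
\item[(A2)] for some $k_0$, the sequence $a_{k_0}$ has infinitely many positive and infinitely many negative terms;
\item[(A3)] the greatest common divisor of $K$ is $1$.
\end{enumerate}
\end{definition}

For $s=1$, this says only that $a_1(n)$ tends to zero and changes sign infinitely often. {\em Throughout this section, the masks are admissible and (\ref{Q}) fails.} Let $r:=\max K$, and fix $N_0$ such that $a_k(n)=0$ whenever $k>r$ and $n>N_0$.

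We first remove the additive constants from the problem. Let $X$ be the space of continuous real functions on $[0,1]^d$ that vanish at $0$. We write $\|\cdot\|$ for the supremum norm and $\phi^\circ:=\phi-\phi(0)$. A {\em state} is a finitely supported sequence $u=(u(j))_{j\ge1}$ in $X$, with norm $\|u\|:=\sum_j\|u(j)\|$. For $c\in\bR$, let
$$
\sigma_c(t):=\sigma(t+c)-\sigma(c).
$$

\begin{definition}{\bf (Runs)}
A run is a finite or infinite sequence of states $u_0,u_1,\dots$ with $u_0=(x_1,\dots,x_d,0,\dots)$ and the following property. For each $n\ge1$ and each $j$, with $y:=(\bW_nu_{n-1})(j)$, one of three options is taken: $u_n(j)=y$ (the neuron is on), $u_n(j)=0$ (it is off), or $u_n(j)=\sigma_c(y)$ for some $c$ (it is clipped at $c$).
\end{definition}

In any run, $u_n(j)=0$ for $j>m_n$. The next lemma shows that every run comes from a network, with control of the additive constants.

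\begin{lemma}\label{realize}
Let $(u_n)$ be a run. For $n\ge1$, let $\phi_n(j)$ be nonnegative continuous functions on $[0,1]^d$ such that $\phi_n(j)=0$ unless $j\le m_n$ and neuron $j$ is on at layer $n$. Then there are bias vectors for which $\cN_n^\circ=u_n$ and
$$
\sup_{x\in[0,1]^d}\|\cN_n(x)-\phi_n(x)\|_1\le2\|u_n-\phi_n^\circ\|,\qquad n\ge1.
$$
\end{lemma}
\begin{proof}
Suppose that $\cN_{n-1}^\circ=u_{n-1}$, and fix $j\le m_n$. The output of neuron $j$ is $\sigma(y+c)=\sigma_c(y)+\sigma(c)$, where $y=(\bW_nu_{n-1})(j)$ and the bias lets us prescribe the constant $c$. Put $\phi:=\phi_n(j)$ and $e:=\|u_n(j)-\phi^\circ\|$.

If the neuron is on, take $c:=\phi(0)+e$. Then $0\le\phi\le y+c\le\phi+2e$, so the output is $y+c$. If it is off, take $c:=-\max y$, so that the output is $0$. If it is clipped at $c$, replace $c$ by $\min(c,-\min y)$, which does not change $\sigma_c(y)$. The output then has minimum $0$, so it equals $u_n(j)-\min u_n(j)$ and lies between $0$ and $2e$.

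In each case the output differs from $u_n(j)$ by a constant and from $\phi$ by at most $2e$. Summing over $j$ completes the induction.
\end{proof}

Formula (\ref{ratchet}) suggests an amplifier with unbounded gain. To use it in a convergent network, we must bound the intermediate neuron and control the direct term $S_{k+l}$. This requires a careful choice of $k$, $l$ and the intervals.

\begin{lemma}\label{intervals}
There exist $k,l\in\{1,\dots,s\}$, a constant $B$ and intervals $I_1<I_2<\cdots$ such that
\begin{enumerate}
\item[(a)] the numbers $S_{kl}(I_\nu)$ have one sign and their sum diverges;
\item[(b)] $|S_k(I)|\le B$ and $|S_{kl}(I)|\le B$ for every initial segment $I$ of every $I_\nu$;
\item[(c)] the series $\sum_na_\kappa(n)$ converges for every $\kappa\ge k+l$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first arrange (c), the bound on $S_k$, and $\sum_\nu|S_{kl}(I_\nu)|=+\infty$. If all the series $\sum_na_\kappa(n)$ converge, then any $k$, $l$ and intervals that violate (\ref{Q}) will do.

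Otherwise, let $k=l$ be the largest index whose series diverges. Then (c) holds. By the Cauchy criterion, there are $\delta>0$ and arbitrarily late intervals with $|S_k|\ge3\delta$. By (A1), we may assume that $|a_k|\le\delta$ on them. Given such an interval, let $I$ and $I'$ be its shortest initial segments with $|S_k(I)|\ge3\delta$ and $|S_k(I')|\ge\delta$, and put $I'':=I\setminus I'$. Then $|S_k(I')|\le2\delta$, so $|S_k(I'')|\ge\delta$. Moreover, $|S_k|\le8\delta$ on all subintervals of $I$. By (\ref{chen}), one of $I,I',I''$ has $|S_{kk}|\ge\delta^2/3$. We take a sequence of such intervals as the $I_\nu$.

In either case, now replace each $I_\nu$ by its shortest initial segment with $|S_{kl}|\ge1$, if it has one. The series $\sum_\nu|S_{kl}(I_\nu)|$ still diverges. Appending a layer $n$ to an initial segment $I$ changes $S_{kl}$ by $S_k(I)a_l(n)$, which is uniformly bounded. Hence (b) holds. Passing to a subsequence gives (a).
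\end{proof}

Fix $k,l,B$ and $I_\nu=(\alpha_\nu,\beta_\nu]$ as in Lemma \ref{intervals}. By (A3), every large integer is a sum of elements of $K$. We may therefore set
\begin{equation}\label{positions}
L:=2r+k_0+k+l,\qquad j_i:=M+iL,\quad i\in\bN,
\end{equation}
with an integer $M\ge0$ such that $j_i-i$ is a sum of elements of $K$ for $1\le i\le d$. When $s=1$, we have $L=5$ and take $M=0$.

Neuron $j_i$ is called the $i$-th {\em register}. A state is {\em clean} if it vanishes outside the registers, and we then identify it with the list $R=(R_1,R_2,\dots)$ of their contents. A clean state is {\em ready} if $R_1,\dots,R_d$ form a basis of the linear functions on $\bR^d$ and $R_{d+1}=0$.

Since $L>r$, after layer $N_0$ a clean state stays unchanged as long as the registers are on and all other neurons are off. We call this {\em waiting}. For the same reason, one layer suffices to clip or erase a register of a clean state without affecting the others.

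\begin{lemma}\label{load}
Some run reaches, after layer $N_0$, a ready state with $R_i=0$ for all $i>d$.
\end{lemma}
\begin{proof}
At each layer exactly $d$ neurons will be on and the others off. Up to layer $N_0$ they are $1,\dots,d$. To move one of them from $j$ to $j+\kappa$, where $\kappa\in K$, keep the same neurons on until a layer $n$ with $a_\kappa(n)\ne0$. At that layer, switch $j$ off and $j+\kappa$ on. For $i=d,d-1,\dots,1$ in turn, move neuron $i$ to $j_i$ by such steps. The order of the $d$ neurons is preserved. Thus every layer acts on the list of their contents by a lower triangular matrix whose diagonal entries are $1$ or $a_\kappa(n)\ne0$, and the contents remain a basis of the linear functions.
\end{proof}

The next lemma is the central step of the construction. It adds an approximately prescribed multiple of one register to the next, however small the remaining masks are. We first make a tiny isolated copy of the source with the correct sign, and then amplify it.

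\begin{lemma}\label{transfer}
Suppose that a run is in a clean state $R$ at a layer $N\ge N_0$. Let $i\in\bN$, $\lambda\in\bR$ and $\eta>0$. The run can be continued, with all registers on, to the clean state obtained from $R$ by replacing $R_{i+1}$ with $R_{i+1}+\lambda'R_i$, for some $\lambda'$ with $|\lambda'-\lambda|\le\eta$. All intermediate states satisfy
$$
\|u_n-R\|\le(|\lambda|+\eta)\|R_i\|.
$$
\end{lemma}
\begin{proof}
We may assume that $\lambda\ne0$. Number the neurons relative to $j_i$, so that registers $i$ and $i+1$ are neurons $0$ and $L$. Besides the registers, only neurons strictly between $0$ and $L$ will be switched on. Since $L>r$, no register other than the $(i+1)$-th changes. Hence neuron $j$ contains $\xi_n(j)R_i$ for $0\le j<L$, and neuron $L$ contains $R_{i+1}+\xi_n(L)R_i$. Here the scalars $\xi_n(j)$ obey the linear recursion $\xi_n=J_n\bW_n\xi_{n-1}$ on $\{0,\dots,L\}$, with $\xi_n(0)=1$ and $\xi_N(j)=0$ for $1\le j\le L$.

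Let $\delta:=\min(1,\eta/(2B+3))$. By waiting, and by (A1) and Lemma \ref{intervals}(c), we may assume that $|a_\kappa(n)|\le\delta$ for all $\kappa$ and all $n>N$, and that
\begin{equation}\label{leak}
|S_\kappa(I)|\le\delta\quad\mbox{for all }\kappa\ge k+l\mbox{ and all intervals }I\subseteq(N,\infty).
\end{equation}
Let $n_1<n_2$ be the first two layers after $N$ at which $a_r\ne0$. By (A2), there is $n_3>n_2$ such that
$$
\theta:=a_r(n_1)a_r(n_2)a_{k_0}(n_3)
$$
is nonzero and the numbers $\theta S_{kl}(I_\nu)$ have the sign of $\lambda$. Discard the finitely many $I_\nu$ with $\alpha_\nu<n_3$. We switch on four neurons according to the following table.
$$
\begin{array}{c|c|c}
\mbox{neuron }j&\mbox{layers }n\mbox{ at which it is on}&\xi_n(j)\mbox{ at these layers}\\ \hline
r&n_1\le n<n_2&a_r(n_1)\\
2r&n_2\le n<n_3&a_r(n_1)a_r(n_2)\\
2r+k_0&n\ge n_3&\theta\\
2r+k_0+k&\alpha_\nu<n<\beta_\nu&\theta S_k((\alpha_\nu,n])
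\end{array}
$$
The last column follows from the recursion, because $a_r$ vanishes strictly between $n_1$ and $n_2$ and neuron $0$ does not act on neurons beyond $r$.

Neuron $L$ is at distance greater than $r$ from neurons $0$ and $r$. Its distances from the last three neurons of the table are $k_0+k+l$, $k+l$ and $l$. By (\ref{leak}), each of the first two of these contributes a total of modulus at most $\delta$. The third contributes as in (\ref{ratchet}). Thus, for $n\ge N$,
$$
|\xi_n(L)-g_n|\le2\delta,\qquad g_n:=\theta\sum_\nu S_{kl}(I_\nu\cap(0,n]).
$$
By Lemma \ref{intervals}(a), there is a first endpoint $\beta_\nu$ with $|g_{\beta_\nu}|\ge|\lambda|$. At that layer we switch off neuron $2r+k_0$ and stop, so that the state is clean. Since $|\theta|\le\delta$, Lemma \ref{intervals}(b) gives $|g_{\beta_\nu}-\lambda|\le B\delta$, and $|g_n|\le|\lambda|+B\delta$ for $n\le\beta_\nu$. Hence $\lambda':=\xi_{\beta_\nu}(L)$ satisfies $|\lambda'-\lambda|\le(B+2)\delta\le\eta$. At most one of the first three neurons of the table is on at any layer, so
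$$
\sum_{j=1}^L|\xi_n(j)|\le\delta+B\delta+|\lambda|+(B+2)\delta\le|\lambda|+\eta.
$$
This is the bound on the intermediate states.
\end{proof}

We now combine transfers with clipping. We use the theorem of Leshno, Lin, Pinkus and Schocken \cite{LLPS} that the functions $\sigma(y+c)$, with $y$ linear and $c\in\bR$, span a dense subspace of $C([0,1]^d)$. Subtracting the values at $0$ shows that the functions $\sigma_c(y)$ span a dense subspace of $X$.

\begin{lemma}\label{stage}
Suppose that a run is in a ready state $R$ at a layer $N\ge N_0$. Let $G$ be a clean state with $G_i=0$ for $i\le d+1$, and let $\eta>0$. The run can be continued to a ready state $R'$ with $\|R'-R-G\|\le\eta$, in such a way that every intermediate state is within $\eta$ of the segment $\{R+tG:0\le t\le1\}$ and all registers except the $(d+1)$-th stay on.
\end{lemma}
\begin{proof}
Choose $D\ge d+2$ such that $R_i=G_i=0$ for $i>D$. For $D\ge i>j\ge1$, let $E_{ij}(\lambda)$ be the operation that adds $\lambda$ times register $j$ to register $i$. We first write an exact program whose instructions are the operations $E_{i+1,i}(\lambda)$ and the clipping or erasing of register $d+1$. For $i>j>h$, elementary matrices satisfy the commutator identity
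$$
E_{ih}(\lambda\mu)=E_{ij}(\lambda)E_{jh}(\mu)E_{ij}(-\lambda)E_{jh}(-\mu).
$$
By induction on $i-j$, each $E_{ij}(\lambda)$ is therefore a product of at most $4^D$ instructions whose parameters have modulus $|\lambda|^{1/(i-j)}$.

By density, there is a clean state $\tilde G$ with $\|G-\tilde G\|\le\eta/3$ that is a finite sum of terms of the following form: a function $z\,\sigma_c(y)$ placed in a register $i$, where $d+2\le i\le D$, $z\in\bR$ and $y$ is linear. Since $R$ is ready, we can write $y=\sum_{j=1}^dz_jR_j$. Let $\tau>0$ with $\tau^{-2}\in\bN$. To such a term we assign four steps:
\begin{enumerate}
\item apply $E_{d+1,j}(\tau z_j)$ for $j=1,\dots,d$, so that register $d+1$ contains $\tau y$;
\item clip register $d+1$ at $\tau c$, so that it contains $\sigma_{\tau c}(\tau y)=\tau\sigma_c(y)$;
\item apply $E_{i,d+1}(\tau z)$;
\item erase register $d+1$.
\end{enumerate}
A {\em round} performs these steps once for every term of $\tilde G$. It adds exactly $\tau^2\tilde G$ to the state. The program consists of $\tau^{-2}$ rounds and ends at $R+\tilde G$.

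Every round starts on the bounded segment from $R$ to $R+\tilde G$. The number of instructions in a round is bounded independently of $\tau$. The parameters of the additions are $O(\tau^{1/D})$, and register $d+1$ is clipped or erased only when its norm is $O(\tau)$. Consequently, uniformly over the rounds, all states of the program are within $O(\tau^{1/D})$ of that segment. Also, for each instruction $E_{i+1,i}(\lambda)$, the product of $|\lambda|$ and the current norm of register $i$ is $O(\tau^{1/D})$. Fix $\tau$ so that both bounds are at most $\eta/6$.

The program is now a fixed finite list. Execute it in the run, using Lemma \ref{transfer} with tolerance $\eta'$ for each addition. Since $\sigma_c$ is $1$-Lipschitz, the finitely many clean states between the instructions depend continuously on the parameters $\lambda$. For small $\eta'$, these states and the intermediate states of Lemma \ref{transfer} thus satisfy the required estimates. The first $d$ registers have been transformed by a lower triangular matrix with unit diagonal, and the last instruction erases register $d+1$. Hence the final state is ready.
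\end{proof}

\section{Limits of Deep Convolutional Neural Networks}

We are in a position to answer the question of the introduction. With the positions (\ref{positions}), let $U$ be the isometry of $\ell^p$ that places the $i$-th entry of a sequence at neuron $j_{d+1+i}$ and puts zeros elsewhere. It depends only on $d$ and the masks. We first show that a single network can follow an arbitrary sequence of targets.

\begin{theorem}\label{track}
Let the masks be admissible and of infinite square variation. Let $f_0:=0$, and let $f_1,f_2,\dots$ be sequence-valued functions on $[0,1]^d$, each having finitely many nonzero components, all of them continuous and nonnegative. Then there exist bias vectors, layers $N_1<N_2<\cdots$, numbers $t_n\in[0,1]$, and an affine map $\Lambda$ supported on neurons $j_1,\dots,j_d$, such that
\begin{equation}\label{tracking}
\sup_{x\in[0,1]^d}\bigl\|\cN_n(x)-\Lambda(x)-U\bigl((1-t_n)f_{\nu-1}(x)+t_nf_\nu(x)\bigr)\bigr\|_1\le10\cdot2^{-\nu},\qquad N_\nu<n\le N_{\nu+1}.
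\end{equation}
\end{theorem}
\begin{proof}
For a ready state $R$, let $R_{\rm in}$ be its part in the first $d$ registers, and let $R_{\rm out}:=R-R_{\rm in}$. Start with the run of Lemma \ref{load}, which ends in a ready state $R^0$ with $R^0_{\rm out}=0$.

Suppose that the ready state $R^{\nu-1}$ has been reached. Wait for at least one layer, until a layer $N_\nu$ such that $m_{N_\nu}$ exceeds every position occupied by $Uf_\nu$. Then apply Lemma \ref{stage} with
$$
G^\nu:=Uf_\nu^\circ-R^{\nu-1}_{\rm out},\qquad\eta:=2^{-\nu},
$$
to reach a ready state $R^\nu$. This defines an infinite run with
$$
\|R^\nu_{\rm out}-Uf_\nu^\circ\|\le2^{-\nu},\qquad\|R^\nu_{\rm in}-R^{\nu-1}_{\rm in}\|\le2^{-\nu}.
$$
Thus $R^\nu_{\rm in}$ converges to a linear map $\Lambda^\circ$, and $\|R^{\nu-1}_{\rm in}-\Lambda^\circ\|\le2^{1-\nu}$. Add constants to its components at $j_1,\dots,j_d$ to obtain an affine map $\Lambda$ that is nonnegative on the cube.

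For $N_\nu<n\le N_{\nu+1}$, there is $t_n\in[0,1]$ with $\|u_n-R^{\nu-1}-t_nG^\nu\|\le2^{-\nu}$. Put
$$
\phi_n:=\Lambda+U\bigl((1-t_n)f_{\nu-1}+t_nf_\nu\bigr),
$$
and put $\phi_n:=0$ for $n\le N_1$. The function $\phi_n$ is nonnegative and is supported on neurons $j\le m_n$ that are on at layer $n$. For $N_\nu<n\le N_{\nu+1}$,
$$
\|u_n-\phi_n^\circ\|\le2^{-\nu}+\|R^{\nu-1}_{\rm in}-\Lambda^\circ\|+\|R^{\nu-1}_{\rm out}-Uf_{\nu-1}^\circ\|\le5\cdot2^{-\nu}.
$$
Lemma \ref{realize} now gives (\ref{tracking}).
\end{proof}

Our main result covers the two modes of convergence defined in \cite{XZ}, pointwise and in $L^q([0,1]^d,\ell^p)$, as well as uniform and almost everywhere convergence.

\begin{theorem}\label{main}
Let the masks be admissible and let $1\le p,q<+\infty$.
\begin{enumerate}
\item[(I)] If the masks have finite square variation, then there is a constant $C$ such that, for any bias vectors, every pointwise limit of the network (\ref{cnn}) is $C$-Lipschitz. Every limit almost everywhere or in $L^q([0,1]^d,\ell^p)$ agrees almost everywhere with a $C$-Lipschitz function.
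\item[(II)] Otherwise, let $f:[0,1]^d\to\ell^p$ have nonnegative components. In each of the following cases there are bias vectors and an affine map $\Lambda$, supported on neurons $j_1,\dots,j_d$, such that $\cN_n$ converges to $\Lambda+Uf$ in the stated sense:
\begin{enumerate}
\item[(a)] uniformly, if $f$ is continuous;
\item[(b)] pointwise, if $f$ is a pointwise limit of continuous functions;
\item[(c)] in $L^q([0,1]^d,\ell^p)$, if $f$ belongs to this space;
\item[(d)] almost everywhere, if $f$ is measurable.
\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{proof}
For pointwise limits, part (I) is immediate from Theorem \ref{products}(iv). A sequence that converges in $L^q$ has a subsequence that converges almost everywhere, and a sequence of $C$-Lipschitz functions that converges on a dense set converges everywhere. This gives the rest of (I).

For (II), there are in each case continuous functions $g_\nu:[0,1]^d\to\ell^p$ that converge to $f$ in the stated sense. This is immediate in (a) and (b). In (c) it is the density of continuous functions in $L^q([0,1]^d,\ell^p)$. In (d), take $g_\nu$ within $2^{-\nu}$ of $f{\bf 1}_{\{\|f\|_p\le\nu\}}$ in $L^1([0,1]^d,\ell^p)$.

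Since $f\ge0$, replacing $g_\nu$ by $\sigma(g_\nu)$ preserves the convergence. The range of $\sigma(g_\nu)$ is compact in $\ell^p$, so some truncation $f_\nu$ to finitely many components is uniformly within $1/\nu$ of $\sigma(g_\nu)$. Apply Theorem \ref{track} to the $f_\nu$. For $N_\nu<n\le N_{\nu+1}$ and every $x$,
$$
\|\cN_n(x)-\Lambda(x)-Uf(x)\|_p\le10\cdot2^{-\nu}+\|f_{\nu-1}(x)-f(x)\|_p+\|f_\nu(x)-f(x)\|_p,
$$
and the four assertions follow.
\end{proof}

The functions $\cN_n$ are continuous and nonnegative, so the conditions on $f$ in (II) are also necessary for the respective modes of convergence. Part (II) thus describes exactly what can appear in the limit at the neurons $j_{d+2},j_{d+3},\dots$. In particular, every nonnegative continuous scalar function is coordinate $j_{d+2}$ of the limit of a network that converges uniformly in $\ell^1$, and hence in every $\ell^p$. For $s=1$ this is coordinate $5d+10$. In case (I) we do not determine which Lipschitz functions occur.

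Neither (A2) nor (A3) can be omitted. The masks $(1,1/n)$ violate (\ref{Q}) and satisfy (A1) and (A3), yet every neuron is a convex function of $x$. The masks $(1,0,(-1)^nn^{-1/2})$ violate (\ref{Q}) and satisfy (A1) and (A2), yet for $d\ge2$ no neuron depends on both $x_1$ and $x_2$.

We do not claim that the biases in (II) are summable. In case (a), however, they can be taken to tend to zero. Replacing $\bb_n(j)$ by $\min_x(\cN_n(x)-\bW_n\cN_{n-1}(x))(j)$ changes this bias only if the neuron vanishes identically, and the neuron then still vanishes. After this replacement, uniform convergence and (A1) give $\|\bb_n\|_\infty\to0$.

\section{Alternating, Random and Lacunary Masks}

We conclude by deciding the dichotomy for three families of masks. In the first two, $s=1$ and $(c_n)$ is a positive nonincreasing sequence that tends to zero.

The alternating masks $(1,(-1)^nc_n)$ are admissible. They satisfy $|S_1(I)|\le c_{\min I}$, with equality for single layers, so $\|a_1\|_{V(\bN)}^2=\sum_nc_n^2$. By Lemma \ref{tail}, case (I) holds exactly when $\sum_nc_n^2<+\infty$. This proves the assertions about $(1,(-1)^nn^{-\alpha})$ made in the introduction. Condition (\ref{abs}) covers only $\alpha>1$.

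For random signs the threshold is different. Let $g_1,g_2,\dots$ be independent and identically distributed, with $\bE g_1=0$, $\bE g_1^2=1$ and $\bE|g_1|^3<+\infty$. A.~Lewko and M.~Lewko \cite[Theorem 1]{LL} proved that
\begin{equation}\label{lewko}
\|g\|_{V((0,n])}^2\sim2n\log\log n\qquad\mbox{almost surely.}
\end{equation}

\begin{theorem}\label{random}
The masks $(1,c_ng_n)$ have finite square variation with probability one if
\begin{equation}\label{loglog}
\sum_{n=3}^\infty c_n^2\log\log n<+\infty,
\end{equation}
and with probability zero otherwise.
\end{theorem}
\begin{proof}
Put $a(n):=c_ng_n$ and $B_\nu:=(4^\nu,4^{\nu+1}]$, $\nu\ge1$. We have
$$
\|g\|_{V((0,4^{\nu+1}])}-\|g\|_{V((0,4^\nu])}\le\|g\|_{V(B_\nu)}\le\|g\|_{V((0,4^{\nu+1}])}.
$$
By (\ref{lewko}), almost surely $\|g\|_{V(B_\nu)}^2$ is comparable to $4^\nu\log\nu$ for large $\nu$.

Multiplication by the indicator of an interval does not increase $\|\cdot\|_{V(B_\nu)}$. A positive monotone sequence on $B_\nu$ is a combination of such indicators, with nonnegative coefficients whose sum is its maximum. Applying this to $(c_n)$ and to $(1/c_n)$, we get
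$$
c_{4^{\nu+1}}\|g\|_{V(B_\nu)}\le\|a\|_{V(B_\nu)}\le c_{4^\nu}\|g\|_{V(B_\nu)}.
$$
Since $(c_n)$ is monotone, it follows that almost surely $\sum_\nu\|a\|_{V(B_\nu)}^2$ converges if and only if (\ref{loglog}) holds. This series is at most $\|a\|_{V(\bN)}^2$, so the second assertion follows from Lemma \ref{tail}.

Assume (\ref{loglog}). The block sums $Y_\nu:=\sum_{n\in B_\nu}a(n)$ are independent and centered, and their variances $v_\nu$ satisfy $\sum_\nu v_\nu\log\nu<+\infty$. Every interval in $(4,\infty)$ consists of a string of whole blocks and at most two pieces of blocks. Hence
\begin{equation}\label{blocks}
\|a\|_{V((4,\infty))}^2\le3\|Y\|_{V(\bN)}^2+3\sum_\nu\|a\|_{V(B_\nu)}^2,
\end{equation}
and it remains to show that $\|Y\|_{V(\bN)}$ is almost surely finite.

We use a dyadic covering, as in \cite{LL}. An interval whose length lies in $(2^{i-1},2^i]$ is contained in a window $(t2^i,(t+2)2^i]$ with $t$ an integer. Each window contains at most four disjoint intervals of such lengths, and each index lies in at most two windows of this size. Doob's $L^2$ maximal inequality on each window, summed over the windows and over $i$, gives
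$$
\bE\|Y\|_{V(E)}^2\le C\log|E|\sum_{\nu\in E}v_\nu
$$
for every interval $E$ with $|E|\ge2$, where $C$ is an absolute constant. Take $E_i:=(2^{2^i},2^{2^{i+1}}]$. Since $\log|E_i|\le2\log\nu$ for $\nu\in E_i$, the series $\sum_i\|Y\|_{V(E_i)}^2$ converges almost surely. The sums $Y'_i:=\sum_{\nu\in E_i}Y_\nu$ have variance $O(2^{-i})$, so $\|Y'\|_{V(\bN)}\le\sum_i|Y'_i|<+\infty$ almost surely. The analogue of (\ref{blocks}) for $Y$ and the blocks $E_i$ completes the proof.
\end{proof}

These random masks are almost surely admissible if $g_1$ is bounded, and also if $\sum_nc_n^2<+\infty$. For instance, let
$$
c_n=(n\log n)^{-1/2}(\log\log n)^{-\beta}\quad\mbox{for large }n.
$$
Then almost surely case (I) holds if $\beta>1$, and case (II) holds if $1/2<\beta\le1$. In both ranges the series $\sum_na(n)$ and $\sum_na(n)^2$ converge almost surely, so $\prod_n(1+a(n)z)$ converges locally uniformly in the plane, and $\prod_n\bW_n$ converges in operator norm. The dichotomy is therefore not decided by the convergence of the product of the weight matrices alone.

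Finally, for longer masks the mixed sums in (\ref{Q}) cannot be ignored. We show this with lacunary curves of the kind used by Young \cite{Young}. The closed curves
$$
\Gamma_m(t):=\sum_{\nu=1}^m2^{-\nu/2}\exp(2\pi{\rm i}\,2^\nu t),\qquad0\le t\le1,
$$
are H\"older continuous of order $1/2$ uniformly in $m$, and ${\rm Im}\int_0^1\overline{\Gamma_m}\,\Gamma_m'\,dt=2\pi m$. Divide $\bN$ into consecutive intervals $I_j$, and let the values of $a_1+{\rm i}a_2$ on $I_j$ be the increments of $2^{-j}\Gamma_{4^j}$ along a partition of $[0,1]$. The H\"older bound gives $\|a_k\|_{V(I_j)}=O(2^{-j})$. By Lemma \ref{tail}, each of the mask sequences $(1,a_1(n))$ and $(1,a_2(n))$ has finite square variation and produces only Lipschitz limits. On the other hand, $S_{12}(I_j)-S_{21}(I_j)$ is a Riemann--Stieltjes sum for an integral equal to $2\pi$, so it exceeds $1$ if the partitions are fine enough. The sequence $a_1$ then takes both signs on each $I_j$, because it has sum zero there and does not vanish identically. Hence the masks $(1,a_1(n),a_2(n))$ are admissible and violate (\ref{Q}), and they produce every nonnegative continuous function.

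\end{document}
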